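# High-Dimensional Time Series Classification at Fixed Bandwidths: Which Trends Can Be Seen?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feo (2021) sorts time series into constant, linear and nonlinear trends with a kernel estimator of the trend derivative. We ask which finite sets of fixed bandwidths can tell these classes apart, for kernels proportional to $(1-u^2)^{k-1}$. The answer depends on a critical length $\Omega$, computed from the bandwidths by a subtractive algorithm. On a record shorter than $\Omega$, an infinite-dimensional space of smooth trends is invisible. On a longer record, the classes are identified unless one sinusoid is invisible at every bandwidth, which is impossible if two bandwidths have a rational ratio. For three bandwidths satisfying the strict triangle inequality, counting equations gives the correct $\Omega$ exactly on the Rauzy gasket, a fractal of measure zero. When the smallest and largest bandwidths add up to at most half the record, we also characterize the stability exponents. In that range, for the Epanechnikov kernel, every pair with rational ratio is optimal among pairs, while almost every pair is not.

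## Introduction

Feo (2021) classifies a large collection of time series by looking at a kernel estimate $\hat\beta$ of each trend derivative. The trend is declared constant when $\hat\beta$ is small, and linear when $\hat\beta$ is nearly constant. The theory lets the bandwidth $h$ tend to zero like $T^{-1/7}$, where $T$ is the length of the series. This quantity is still $0.37$ at $T=1000$, and Tables 4.1–4.4 of the thesis use bandwidths between $0.1$ and $0.4$.

Table 4.3 contains a striking result. The trend $a\sin(6\pi u)$ is detected in every replication at $h=0.1$ and $h=0.2$. At $h=0.3$ it is declared constant in 76% to 100% of the replications, and longer series do not help. The thesis attributes this to the distance from the optimal bandwidth. There is a more specific cause: at $h\approx0.306$ the limiting mean of $\hat\beta$ vanishes identically for this trend.

The obvious remedy is to combine several bandwidths. This raises the question studied here: *which finite sets of bandwidths see every trend, and how well?*

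The first part of the answer is combinatorial. The set $\{0.24,0.28,0.32\}$ identifies the three classes although no pair in it does, whereas $\{0.22,0.33,0.44\}$ does not. The second part is arithmetic. For two bandwidths with sum at most $1/2$, a rational ratio such as $2$ gives the best possible order of stability. Both parts concern the symmetric beta kernels, which include the Epanechnikov kernel used in the thesis.

Chapter 1 gives the setting and earlier work, Chapter 2 the procedure, and Chapter 3 the results. All proofs are in the Appendices.

## Chapter 1. The trend derivative at fixed bandwidths

### 1.1 General settings

The observations are

$$Y_{it}=m_i(t/T)+\varepsilon_{it},\qquad i=1,\dots,p;\quad t=1,\dots,T.$$

With $K_h(u)=K(u/h)/h$ and the index $i$ omitted, the estimator of Feo (2021) is

$$\hat\beta_h(x)=\frac1{Th^2}\sum_{t=1}^TK_h(t/T-x)(t/T-x)Y_t,\qquad h\le x\le1-h.$$

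For fixed $h$, its mean converges to

$$B_hm(x)=\frac1h\int_{-1}^1zK(z)\,m(x+hz)\,dz.$$

The operator $B_h$ multiplies $e^{\mathrm i\lambda x}$ by $\mathrm i\,g(h\lambda)/h$, where

$$g(\xi)=\int_{-1}^1zK(z)\sin(\xi z)\,dz.$$

For the Epanechnikov kernel, $g(\xi)=3\{(3-\xi^2)\sin\xi-3\xi\cos\xi\}/\xi^4$. Its first positive zero is $5.763$, close to $6\pi\times0.3=5.655$. At $h=0.1$, $0.2$ and $0.3$, the response to $\sin(6\pi u)$ is $0.77$, $0.31$ and $0.009$ times its small-bandwidth limit, in agreement with Table 4.3.

### 1.2 Earlier works

**Several bandwidths.** Chaudhuri and Marron (1999) and Khismatullina and Vogt (2020) inspect derivative estimates over many bandwidths. They calibrate the resulting tests, and do not ask which small sets of bandwidths suffice.

**Two-radius theorems.** A function is determined by its integrals over balls of two radii unless their ratio is a quotient of Bessel zeros (Zalcman, 1972). Inside a bounded ball, the critical radius is the sum of the two radii (Berenstein and Gay, 1986; Volchkov, 2003). Inversion formulas come from a Bézout equation, solved by interpolation at the zeros of the transfer functions (Berenstein and Yger, 1983; Berenstein et al., 1990; Casey and Walnut, 1994). This method, and the use of Bessel asymptotics to keep zeros apart, are the starting points for Theorems 2 and 3.

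**Several periods.** Fine and Wilf (1965) found how long a sequence with two periods must be to inherit their greatest common divisor as a period. Castelli et al. (1999) and Tijdeman and Zamboni (2003) treated more periods by subtracting the smallest from the others. The recursion in Theorem 1 is borrowed from them.

**Boxcar deconvolution.** For periodic signals blurred by moving averages, the rates depend on Diophantine properties of the widths. Rational widths destroy frequencies and badly approximable ones are preferred (Johnstone and Raimondo, 2004; Pensky and Sapatinas, 2011).

### 1.3 Common considerations

For two bandwidths, Theorem 1 is a one-dimensional form of the local two-radius theorem and is not claimed as new. To our knowledge, the new results are the critical length for three or more bandwidths, the sharp stability exponents on a finite non-periodic record, and the characterization of the optimal ratios. Unlike periods and boxcars, these estimators benefit from rational ratios.

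## Chapter 2. The proposal

Let $\mathcal H=\{h_1<\dots<h_M\}$. Write $\mathcal P_0$ for the constants and $\mathcal P_1$ for the affine functions. Define

$$N_0(m)^2=\sum_{j=1}^M\int_{h_j}^{1-h_j}(B_{h_j}m)^2,\qquad N_1(m)^2=\sum_{j=1}^M\min_{c\in\mathbb R}\int_{h_j}^{1-h_j}(B_{h_j}m-c)^2.$$

Let $\hat N_0,\hat N_1$ be the same expressions with $\hat\beta_{h_j}$ in place of $B_{h_j}m$. For $M=1$, up to normalization, $\hat N_0^2$ is the integral form of Feo's test statistic $\hat I_\beta$. Likewise $\hat N_1^2$ is the integral form of his screening statistic $\hat I_D(x)$, averaged over $x$.

> **Algorithm.** Fix $\mathcal H$ and a threshold $\eta$. Label a series *constant* if $\hat N_0\le\eta$, *linear* if $\hat N_1\le\eta<\hat N_0$, and *nonlinear* otherwise.

A trend $m\in L^2(0,1)$ is **blind** if $N_0(m)=0$. The set $\mathcal H$ is **identifying** if, for $d=0,1$, the equality $N_d(m)=0$ implies $m\in\mathcal P_d$. It is **resonant** if some $\lambda>0$ satisfies $g(h_j\lambda)=0$ for all $j$. In that case $\cos\lambda x$ is blind.

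To define the critical length, start from the window lengths $\ell^{(0)}=(2h_1,\dots,2h_M)$. Given $\ell^{(n)}$, choose a smallest entry, called the pivot, and denote its value by $\tau_n$. Keep the pivot and subtract $\tau_n$ from every other entry to obtain $\ell^{(n+1)}$. Set

$$\Omega(\mathcal H)=\sup_{n\ge0}\,(\tau_0+\dots+\tau_{n-1}+2\tau_n).\tag{2.1}$$

The sequence $\tau_n$ is nonincreasing. For $M\ge2$ it tends to zero, since each step lowers the sum of the entries by $(M-1)\tau_n$. For rational bandwidths it reaches zero in finitely many steps.

For example, $\{0.24,0.28,0.32\}$ gives

$$(0.48,0.56,0.64)\to(0.48,0.08,0.16)\to(0.40,0.08,0.08)\to(0.32,0.08,0),$$

so $\Omega=0.96$. The set $\{0.22,0.33,0.44\}$ has $\Omega=1.1$.

## Chapter 3. Theoretical results

### 3.1 Assumptions

Distances are taken in $L^2(0,1)$, and $H^s$ is the Sobolev space. The positive constants $c,C$ may depend on $k$, $\mathcal H$, the exponents and the fixed bounds below, but not on $T$, $p$ or $\rho$.

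**(A1)** $K$ is the density proportional to $(1-u^2)^{k-1}$ on $[-1,1]$, for an integer $k\ge1$. The bandwidths $0<h_1<\dots<h_M<1/2$ are fixed.

**(A2)** $\|m_i\|_{H^s}\le L$ for fixed $s\ge1$ and $L>0$. For $d=0,1$, the distance from $m_i$ to $\mathcal P_d$ is either zero or at least $\rho$.

**(A3)** The errors are centred and stationary, and the sums of their absolute autocovariances have a common bound.

**(A4)** The error processes are Gaussian and mutually independent, and their spectral densities have a common positive lower bound.

The values $k=1,2,3,4$ give the uniform, Epanechnikov, biweight and triweight kernels. Only Theorem 4 uses (A2)–(A4).

### 3.2 The bandwidth set and its properties

Proposition 1 shows that resonance never occurs for two or more bandwidths written with finitely many decimals.

**Proposition 1.** *Under (A1), if two of the bandwidths have a rational ratio, then $\mathcal H$ is not resonant.*

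Proposition 2 evaluates $\Omega$. On a record of length $\omega$, the bandwidth $h_j$ supplies equations on an interval of length $\omega-2h_j$. For three bandwidths, a count of equations and unknowns therefore suggests the critical length $h_1+h_2+h_3$. This guess is almost always too small.

The *Rauzy gasket* consists of the nonnegative triples, up to scale, for which one can forever subtract the two smaller coordinates from the largest without producing a negative number. It is a fractal of Lebesgue measure zero (see Arnoux and Starosta, 2013).

**Proposition 2.** *If $M=1$, then $\Omega=\infty$. If $M=2$, or if $M=3$ and $h_3\ge h_1+h_2$, then $\Omega=2(h_1+h_2)$. If $M=3$ and $h_3<h_1+h_2$, then*

$$\Omega\ge\sigma:=h_1+h_2+h_3,$$

*with equality if and only if $(\sigma-2h_1,\sigma-2h_2,\sigma-2h_3)$ belongs to the Rauzy gasket.*

### 3.3 Theoretical properties of the two statistics

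Theorem 1 is the main result. It compares $\Omega$ with the length of the record, which is $1$.

**Theorem 1.** *Assume (A1).*

*(i) If $\Omega>1$, the blind trends contain an infinite-dimensional subspace of $C_c^\infty(0,1)$.*

*(ii) If $\Omega<1$, then $\mathcal H$ is identifying if and only if it is not resonant. In particular, it is identifying whenever two bandwidths have a rational ratio.*

Identification does not exclude trends that are nearly blind. Call $\gamma$ an **exponent** of $\mathcal H$ if, for some $c>0$,

$$\max_j|g(h_j\lambda)|\ge c\lambda^{-\gamma}\quad\text{for every }\lambda>0\text{ with }g(h_1\lambda)=0.\tag{3.1}$$

Since $g(\xi)=O(\xi^{-k})$, every exponent is at least $k$. Theorem 2 shows that this condition on one sequence of sinusoids controls all trends, with no loss at the ends of the record.

**Theorem 2.** *Assume (A1), $M\ge2$ and $h_1+h_M\le1/2$. Let $s\ge1$, $\gamma>0$ and $d\in\{0,1\}$. Then $\gamma$ is an exponent of $\mathcal H$ if and only if, for some $C$,*

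$$\operatorname{dist}(m,\mathcal P_d)\le C\,\|m\|_{H^s}^{\gamma/(s+\gamma)}\,N_d(m)^{s/(s+\gamma)}\quad\text{for all }m\in H^s(0,1).\tag{3.2}$$

*In that case $\mathcal H$ is identifying.*

Theorem 3 computes the exponents. They depend only on $k$ and on the ratios of the bandwidths.

**Theorem 3.** *Assume (A1). In (i) and (ii), let $M=2$ and $r=h_2/h_1$.*

*(i) If $k$ is odd and $r=P/Q$ in lowest terms with $P+Q$ odd, the least exponent is $k$. In every other case, no $\gamma<k+1$ is an exponent.*

*(ii) The number $k+1$ is an exponent if and only if $\mathcal H$ is not resonant and*

$$\liminf_{a\to\infty}\,\min_b\,|a(ra-b)-\kappa(r)|>0,\qquad\kappa(r)=\frac{k(k+1)}{2\pi^2}\Big(r-\frac1r\Big),\tag{3.3}$$

*where $a,b$ range over $\mathbb Z+k/2$. This holds for every rational $r$. For almost every $r$, the exponents are exactly the numbers $\gamma>k+1$.*

*(iii) If $k$ is even, the least exponent attainable with $M\ge2$ bandwidths is $k+1/(M-1)$.*

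Thus $\{h,2h\}$ with $h\le1/6$ is optimal among pairs for every $k$. Its least exponent is $1,3,3,5$ for the uniform, Epanechnikov, biweight and triweight kernels. Among the bandwidths in Feo (2021), $\{0.2,0.3\}$ is an optimal pair, while $\{0.3,0.4\}$ is not identifying.

### 3.4 Consistency of the procedure in high dimension

Theorem 4 transfers these results to the Algorithm. Part (iii) shows that below the stated separation even screening by rank fails.

**Theorem 4.** *Assume (A1)–(A3), and let $T,p\to\infty$. In (i) and (ii), let $\eta\to0$ satisfy either $T\eta^2/p\to\infty$ or, under (A4), $T\eta^2\ge C\log p$ with $C$ large.*

*(i) If $\mathcal H$ is identifying and $\rho>0$ is fixed, all $p$ series are classified correctly with probability tending to one.*

*(ii) If $h_1+h_M\le1/2$ and $\gamma$ is an exponent, the same holds for $\rho\ge C\eta^{s/(s+\gamma)}$ with $C$ large.*

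*(iii) Assume (A4) and $\log p=o(T)$. Let $\mathcal H$ be a pair with rational ratio and least exponent $\gamma$. Let $\rho=c(\log p/T)^{s/(2s+2\gamma)}$ with $c$ small. There are trends satisfying (A2) for which, with probability tending to one, at least $\sqrt p$ linear series have a larger $\hat N_1$ than the only nonlinear series.*

For the Epanechnikov kernel, under (A4), a pair with rational ratio and $h_1+h_2\le1/2$ therefore has a separation boundary of exact order

$$(\log p/T)^{s/(2s+6)}.$$

**Remark.** This is the rate of the fixed-bandwidth procedure. It is not claimed to be minimax among all procedures.

## Conclusions

For the symmetric beta kernels, and away from $\Omega=1$, a set of bandwidths can fail in only two ways: it is resonant, or the record is shorter than $\Omega$. One rational ratio removes the first obstruction, and (2.1) decides the second.

Two points remain open. One is the borderline $\Omega=1$ when Theorem 2 does not apply. The other is the sharp stability rate of identifying sets with $h_1+h_M>1/2$.

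## Appendices

### Preliminary facts

By Poisson's integral, $g(\xi)$ is a constant multiple of $\xi^{1/2-k}J_{k+1/2}(\xi)$. We use the following classical facts (Watson, 1944, Chapters 3 and 15). All zeros of the entire function $g$ are real and simple, and

$$g(\xi)=(2k-1)!!\,\frac{e^{\mathrm i\xi}\theta(-\mathrm i\xi)-e^{-\mathrm i\xi}\theta(\mathrm i\xi)}{2\mathrm i\,\xi^{2k}},\qquad\theta(z)=\sum_{j=0}^k\frac{(k+j)!}{(k-j)!\,j!\,2^j}z^{k-j}.\tag{1}$$

The polynomial $\theta$ has no zero on the imaginary axis, because $\theta(0)\neq0$ and the Bessel functions of the first and second kinds have no common positive zero.

Write $D=d/dx$. Comparing Fourier multipliers in (1) gives, for smooth $f$,

$$D^{2k}B_hf(x)=C_h\{\theta(-hD)f(x+h)-\theta(hD)f(x-h)\},\qquad C_h\ne0.\tag{2}$$

Put $R(z)=\theta(z)/\theta(-z)$.

**Lemma 1.** *For every nonzero $e\in\mathbb Z^M$, the function $\prod_jR(h_jz)^{e_j}$ is not identically $1$.*

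*Proof.* The polynomial $\theta$ is neither even nor odd, so $R$ is nonconstant, and $R(0)=1$. Let $z_0\ne0$ be a zero or pole of $R$ of largest modulus. Let $j$ be the least index with $e_j\ne0$. At $z=z_0/h_j$ the $j$th factor has a zero or pole, while all later factors are finite and nonzero. ∎

### Proof of Propositions 1 and 2

*Proof of Proposition 1.* Suppose $g(\xi)=g(r\xi)=0$, with $\xi>0$ and $r=P/Q>1$. By (1),

$$e^{2\mathrm i\xi}=R(\mathrm i\xi),\qquad e^{2\mathrm ir\xi}=R(\mathrm ir\xi).$$

Hence $z=\mathrm i\xi$ solves $R(z)^P=R(rz)^Q$. This equation has rational coefficients and is nontrivial by Lemma 1, so $z$ is algebraic. Then $e^{2z}=R(z)$ is algebraic too. This contradicts the Hermite–Lindemann theorem, by which the exponential of a nonzero algebraic number is transcendental. ∎

*Proof of Proposition 2.* For $M=1$, we have $\tau_n=2h_1$ for all $n$.

For $M=2$, each step lowers the sum of the entries by $\tau_n$. The $n$th term of (2.1) is therefore $2(h_1+h_2)-|\ell_1^{(n)}-\ell_2^{(n)}|$. In Euclid's algorithm this difference either vanishes at some step or tends to zero.

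For $M=3$, the inequality $\ell_3\ge\ell_1+\ell_2$ is preserved by each step. If it holds initially, the $\tau_n$ are those of the first two entries.

In the remaining case, let $\sigma_n$ be half the sum of the entries of $\ell^{(n)}$, and put $x_j^{(n)}=\sigma_n-\ell_j^{(n)}$. Then $\sigma_{n+1}=\sigma_n-\tau_n$. The pivot corresponds to the largest coordinate of $x^{(n)}$, and $\tau_n$ is the sum of the other two. A step leaves those two unchanged and lowers the largest by $\tau_n$, to the value $y_n=\sigma_n-2\tau_n$. This is the operation defining the gasket.

The $n$th term of (2.1) equals $\sigma-y_n$. Off the gasket some $y_n$ is negative, so $\Omega>\sigma$. On the gasket all $y_n$ are nonnegative. Since the initial coordinates are positive and $\tau_n\to0$, we then have $\inf_ny_n=0$, so $\Omega=\sigma$. ∎

### Proof of Theorems 1, 2, 3 and 4

Start with the polynomials $b_j^{(0)}(z)=\theta(-h_jz)$ and $c_j^{(0)}(z)=\theta(h_jz)$. If $q$ is the index of the pivot at step $n$, keep its polynomials and set

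$$b_j^{(n+1)}=b_j^{(n)}c_q^{(n)},\qquad c_j^{(n+1)}=c_j^{(n)}b_q^{(n)}\qquad(j\ne q).$$

All these polynomials are nonzero. Each quotient $c_j^{(n)}/b_j^{(n)}$ has the form $\prod_lR(h_lz)^{e_l}$, where $e$ is a row of an invertible integer matrix. Lemma 1 therefore gives $b_j^{(n)}\ne c_j^{(n)}$.

Say that $f\in C^\infty(0,\omega)$ solves $\mathcal E_n(\omega)$ if, for every $j$,

$$b_j^{(n)}(D)f(x+\ell_j^{(n)})=c_j^{(n)}(D)f(x),\qquad0<x<\omega-\ell_j^{(n)}.\tag{3}$$

An equation with an empty range imposes no condition.

**Lemma 2.**

*(a) If $\omega>\tau_n$, every solution of $\mathcal E_n(\omega)$ restricts to a solution of $\mathcal E_{n+1}(\omega-\tau_n)$.*

*(b) If $\omega\ge2\tau_n>0$, there is an injective linear map from the compactly supported solutions of $\mathcal E_{n+1}(\omega-\tau_n)$ to those of $\mathcal E_n(\omega)$.*

*(c) A smooth solution of a single equation (3), on an open interval longer than its shift $\ell_j^{(n)}$, extends uniquely to a smooth solution on any larger open interval.*

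*Proof.* We drop the index $n$.

(a) Let $j\ne q$ and $0<x<\omega-\ell_j$. Equation $j$ near $x$ and equation $q$ near $x+\ell_j-\tau$ give

$$b_qc_j(D)f(x)=b_qb_j(D)f(x+\ell_j)=b_jc_q(D)f(x+\ell_j-\tau).$$

This is the new equation $j$ on its whole range. Equation $q$ is simply restricted.

(b) Given $f$, define

$$\tilde f=b_q(D)f\ \text{ on }(0,\omega-\tau),\qquad\tilde f=c_q(D)f(\cdot-\tau)\ \text{ on }(\tau,\omega).$$

The definitions agree on the overlap by equation $q$. If $\omega=2\tau$, both vanish near $\tau$, and we set $\tilde f(\tau)=0$. Thus $\tilde f\in C_c^\infty(0,\omega)$, and it satisfies equation $q$ by construction. For $j\ne q$ and $0<x<\omega-\ell_j$,

$$b_j(D)\tilde f(x+\ell_j)=b_jc_q(D)f(x+\ell_j-\tau)=c_jb_q(D)f(x)=c_j(D)\tilde f(x).$$

The map is injective because $b_q(D)$ is injective on compactly supported functions.

(c) If the shift $\ell$ is zero, the equation is a nontrivial linear differential equation with constant coefficients, since $b\ne c$. If $\ell>0$ and $f$ is given on $(\alpha,\alpha')$, any extension must solve $b(D)u=c(D)f(\cdot-\ell)$ on $(\alpha+\ell,\alpha'+\ell)$. It must also agree with $f$ on the nonempty interval $(\alpha+\ell,\alpha')$. These conditions determine exactly one smooth $u$. Iterate, and argue to the left with $b$ and $c$ exchanged. ∎

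*Proof of Theorem 1.* For any length $\omega$, write $\omega_n=\omega-\tau_0-\dots-\tau_{n-1}$.

(i) Take $\omega=1$. Since $\Omega>1$, there is a least $n$ with $\omega_n<2\tau_n$. By minimality, $\omega_n>0$ and $\tau_0,\dots,\tau_n>0$.

The equations of $\mathcal E_n(\omega_n)$ involve only points below $\omega_n-\tau_n$ or above $\tau_n$. Hence every smooth function supported close enough to $\omega_n/2$ solves them. Applying Lemma 2(b) $n$ times gives an infinite-dimensional space of solutions $f\in C_c^\infty(0,1)$ of $\mathcal E_0(1)$. By (2), each $D^{2k}f$ is blind, and $D^{2k}$ is injective on this space.

(ii) A resonant set is not identifying, so suppose $\mathcal H$ is not resonant. Let $\omega>\max(\Omega,2h_M)$, and let $f\in C^\infty(0,\omega)$ satisfy $B_{h_j}f=0$ on $(h_j,\omega-h_j)$ for all $j$. We show that $f$ is constant.

*Step 1: an equation with a small shift.* Since $\Omega$ is finite, $M\ge2$ and $\tau_n\to0$. Let $\nu$ be the least index such that

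$$\omega':=\omega-\tau_\nu>\max(\Omega,2h_M).$$

Write the pivot equation of step $\nu$ as $Ff=0$, where $Ff=b(D)f(\cdot+\tau_\nu)-c(D)f$. By (2), $f$ solves $\mathcal E_0(\omega)$. By Lemma 2(a), the function $u=Ff$ vanishes on $(0,\omega_\nu-\tau_\nu)=(0,\omega'_\nu)$.

*Step 2: propagation.* The equations commute with derivatives and translations, so $u$ solves $\mathcal E_0(\omega')$, and hence every $\mathcal E_n(\omega'_n)$. The inequality $\omega'>\Omega$ gives $\omega'_{n+1}>\tau_n$. Apply Lemma 2(c) to the pivot equation of step $n$: if $u$ vanishes on $(0,\omega'_{n+1})$, then it vanishes on $(0,\omega'_n)$. Descending from $\nu$ gives $u=0$ on $(0,\omega')$.

*Step 3: passage to the line.* Extend $f$ to $\mathbb R$ as a solution of the first equation of $\mathcal E_0$. Then $Ff$ solves that equation and vanishes on an interval of length $\omega'>2h_1$. By Lemma 2(c), $Ff=0$ on $\mathbb R$.

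Consequently $F(B_{h_j}f)=0$ on $\mathbb R$ for every $j$. The function $B_{h_j}f$ vanishes on an interval of length $\omega-2h_j>\tau_\nu$. By Lemma 2(c) again, it vanishes on $\mathbb R$.

*Step 4: spectral synthesis.* By Schwartz (1947), a closed translation-invariant subspace of $C^\infty(\mathbb R)$ is the closed span of the functions $x^ne^{\mathrm i\lambda x}$, $\lambda\in\mathbb C$, that it contains. Apply this to the common null space of the $B_{h_j}$. The zeros of $g$ are real and $\mathcal H$ is not resonant, so only $\lambda=0$ occurs. That zero is simple, so only $n=0$ occurs. Hence $f$ is constant.

Finally, let $m\in L^2(0,1)$. Take $\chi\in C_c^\infty(0,1)$ with integral one, and put $m_\delta(x)=\int m(x+\delta t)\chi(t)\,dt$ on $(0,1-\delta)$. If $N_0(m)=0$, the argument applies to $m_\delta$ for small $\delta$. If $N_1(m)=0$, it applies to $m_\delta'$. Letting $\delta\to0$ gives $m\in\mathcal P_0$ or $m\in\mathcal P_1$, respectively. The last assertion follows from Proposition 1. ∎

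*Proof of Theorem 2.* Suppose (3.2) holds, and take $m=\cos\lambda x$ with $\lambda>0$ and $g(h_1\lambda)=0$. Uniformly in such $\lambda$,

$$\operatorname{dist}(m,\mathcal P_d)\ge c,\qquad\|m\|_{H^s}\le C\lambda^s,\qquad N_d(m)\le C\max_j|g(h_j\lambda)|.$$

Substitution gives (3.1).

Conversely, let $\gamma$ be an exponent. Translate the record to $I=(-1/2,1/2)$. Write $\hat\phi(\xi)=\int\phi(x)e^{\mathrm i\xi x}dx$ and $G_j(\xi)=\mathrm i\,g(h_j\xi)/h_j$. By (1), $\xi^kg(\xi)$ is a constant multiple of $\sin(\xi-k\pi/2)+O(e^{|\operatorname{Im}\xi|}/|\xi|)$. Therefore

$$|G_j(\xi)|\asymp(1+|\xi|)^{-k}e^{h_j|\operatorname{Im}\xi|}\tag{4}$$

outside disjoint discs of fixed radius around the zeros. Fix $\phi\in C_c^\infty(I)$ orthogonal to $\mathcal P_d$.

*Step 1: interpolation.* The nonzero zeros of $G_1$ form a uniformly separated set $Z$. Partition it into $Z_2,\dots,Z_M$ so that $|G_j(\lambda)|\ge c|\lambda|^{-\gamma}$ on $Z_j$. For $\lambda\in Z_j$ put $v_\lambda=\hat\phi(\lambda)/G_j(\lambda)$. We have

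$$|\hat\phi(\lambda)|^2\le C\int_{\lambda-1}^{\lambda+1}(|\hat\phi|^2+|\hat\phi'|^2),\qquad\|x\phi\|_{H^\gamma}\le C\|\phi\|_{H^\gamma}.$$

It follows that $\sum_\lambda|v_\lambda|^2\le C\|\phi\|_{H^\gamma}^2$.

Let $\Psi(\xi)=\xi^kG_1(\xi)$, and for $j\ge2$ define

$$U_j(\xi)=\sum_{\lambda\in Z_j}v_\lambda\frac{\Psi(\xi)}{\Psi'(\lambda)(\xi-\lambda)}.$$

By the Paley–Wiener theorem, each term is the transform of a function in $L^2[-h_1,h_1]$. The norm of such a function is comparable to the $L^2$ norm of its transform on the line $\operatorname{Im}\xi=1$, where $\Psi$ is bounded.

Also $\inf_Z|\Psi'|>0$, by (1) and the simplicity of the zeros. Put $w_\lambda=v_\lambda/\Psi'(\lambda)$. Plancherel's identity and the upper inequality of Ingham (1936) for separated frequencies give

$$\int_{\mathbb R}\Big|\sum_\lambda\frac{w_\lambda}{t+\mathrm i-\lambda}\Big|^2dt=2\pi\int_0^\infty e^{-2y}\Big|\sum_\lambda w_\lambda e^{-\mathrm i\lambda y}\Big|^2dy\le C\sum_\lambda|w_\lambda|^2.$$

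Thus the series converges to $U_j=\hat u_j$, with $\|u_j\|_2\le C\|\phi\|_{H^\gamma}$. The support of $u_j$ lies in $|x|\le h_1\le1/2-h_j$. The function $U_j$ equals $v_\lambda$ on $Z_j$, and vanishes at $0$ and on $Z\setminus Z_j$.

*Step 2: division.* The function

$$U_1=\frac{\hat\phi-\sum_{j\ge2}G_jU_j}{G_1}$$

is entire, since its numerator vanishes on $Z\cup\{0\}$. The numerator is the transform of an $L^2$ function supported in $\bar I$. By (4) and the maximum principle in the discs,

$$U_1(\xi)=O\big((1+|\xi|)^ke^{(1/2-h_1)|\operatorname{Im}\xi|}\big).$$

By the Paley–Wiener–Schwartz theorem, $U_1=\hat u_1$ for a distribution supported in $|x|\le1/2-h_1$. On the line $\operatorname{Im}\xi=1$, (4) gives

$$|U_1|\le C\Big(|\xi|^k|\hat\phi|+\sum_{j\ge2}|U_j|\Big).$$

Since $\gamma\ge k$, it follows that $\|u_1\|_2\le C\|\phi\|_{H^\gamma}$. When $d=1$ the numerator has a double zero at $0$, so all the $u_j$ have integral zero.

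*Step 3: duality.* The identity $\hat\phi=\sum_jG_j\hat u_j$ means that $\int m\phi=\sum_j\int u_j\,B_{h_j}m$ for all $m\in L^2(I)$. Hence

$$\Big|\int m\phi\Big|\le C\,N_d(m)\,\|\phi\|_{H^\gamma}.\tag{5}$$

In particular, $\mathcal H$ is identifying.

Choose $\chi_0,\dots,\chi_d\in C_c^\infty(I)$ dual to $1,\dots,x^d$, and put $f=m-\sum_l(\int m\chi_l)x^l$. For arbitrary $\phi\in C_c^\infty(I)$, apply (5) to $\phi-\sum_l(\int x^l\phi)\chi_l$. This gives $|\int f\phi|\le CN_d(m)\|\phi\|_{H^\gamma}$.

Now let $\chi\in C_c^\infty(0,1)$ have integral one and vanishing moments of orders $1,\dots,\lceil s\rceil$. For $\delta\le1/2$, put $f_\delta(x)=\int f(x\pm\delta t)\chi(t)\,dt$, with the plus sign on the left half of $I$ and the minus sign on the right half. Then $\|f-f_\delta\|_2\le C\delta^s\|m\|_{H^s}$. By duality, $\|f_\delta\|_2\le C\delta^{-\gamma}N_d(m)$.

Since $N_d(m)\le C\|m\|_{H^s}$, we may take $\delta$ proportional to $(N_d(m)/\|m\|_{H^s})^{1/(s+\gamma)}$. This proves (3.2). ∎

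*Proof of Theorem 3.* For large real $\xi$, (1) gives $g(\xi)=A(\xi)\sin\vartheta(\xi)$, where $A(\xi)\asymp\xi^{-k}$ and

$$\vartheta(\xi)=\xi-\frac{k\pi}2+\frac{k(k+1)}{2\xi}+O(\xi^{-3}).$$

The large zeros are therefore

$$\xi_a=\pi a-\frac{k(k+1)}{2\pi a}+O(a^{-3}),\qquad a\in\mathbb Z+k/2.$$

Substituting $r\xi_a$ into $\vartheta$ gives

$$a^k|g(r\xi_a)|\asymp\min_{b\in\mathbb Z+k/2}\Big|ra-b-\frac{\kappa(r)}a+O(a^{-3})\Big|.\tag{6}$$

For a nonresonant set, only large $a$ matter in (3.1).

(i) If $k$ and $P+Q$ are odd, then $2Q(ra-b)$ is an odd integer. So (6) is bounded below, and $k$ is an exponent by Proposition 1.

In the other rational cases, $ra\in\mathbb Z+k/2$ along an arithmetic progression of values of $a$. Along it, (6) has order $1/a$.

For irrational $r$ and any real $\alpha$, infinitely many positive integers $n$ satisfy $\operatorname{dist}(nr-\alpha,\mathbb Z)<3/n$ (Hardy and Wright, 1979, Theorem 440). Hence

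$$|ra-b|\le4/a\quad\text{for infinitely many pairs }(a,b),\tag{7}$$

and (6) is again $O(1/a)$ infinitely often.

(ii) Multiplying (6) by $a$ gives the criterion. For rational $r$, the quantity $a(ra-b)$ is either zero or at least $a/(2Q)$ in modulus, while $\kappa(r)>0$. Thus (3.3) holds, and Proposition 1 excludes resonance.

For the almost-everywhere statement we use a lemma of Cassels (see Gallagher, 1961). If intervals $I_n$ have lengths tending to zero, and measurable subsets $V_n\subset I_n$ fill a fixed positive proportion of them, then $\limsup I_n$ and $\limsup V_n$ differ by a null set.

Fix $r_0>1$ and $0<\delta<1$. For pairs with $a>0$ and $1<b/a<r_0$, take

$$I_{a,b}=\{r:|a(ra-b)|\le4+\kappa(r_0)\},\qquad V_{a,b}=\{r:|a(ra-b)-\kappa(b/a)|<\delta\}.$$

By (7), every irrational $r\in(1,r_0)$ lies in infinitely many $I_{a,b}$. So almost every such $r$ lies in infinitely many $V_{a,b}$. Letting $\delta\to0$ along a sequence shows that (3.3) fails almost everywhere.

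On the other hand, the set of $r\in(1,r_0)$ for which $r\xi_a$ is within $a^{-1-\delta}$ of a zero of $g$ has measure $O(a^{-1-\delta})$. These measures are summable, and only countably many ratios are resonant. By Borel–Cantelli, $k+1+\delta$ is an exponent for almost every $r$.

(iii) Put $r_j=h_j/h_1$. Dirichlet's theorem gives infinitely many integers $a$ with $\max_j\operatorname{dist}(r_ja,\mathbb Z)\le a^{-1/(M-1)}$. By (6), every exponent is at least $k+1/(M-1)$. For $M=2$, part (ii) shows that this value is attained.

For $M\ge3$, consider the vectors $(r_2,\dots,r_M)$ for which this maximum is at least $ca^{-1/(M-1)}$ for some $c>0$ and all $a\ge1$. They form a set of Hausdorff dimension $M-1$ (Schmidt, 1969), invariant under integer translations. We may therefore choose one with $1<r_2<\dots<r_M$ and with $r_2$ outside the countable set of resonant ratios. The term $\kappa(r_j)/a$ in (6) is then negligible, and the bound is attained. ∎

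*Proof of Theorem 4.* Let $E_i^2=\sum_j\|\hat\beta_{i,h_j}-B_{h_j}m_i\|_2^2$. For series $i$, the triangle inequality gives $|\hat N_d-N_d(m_i)|\le E_i$.

The mean of $\hat\beta_{i,h}(x)$ is a Riemann sum of a function with uniformly bounded variation, so it differs from $B_hm_i(x)$ by $O(1/T)$. Its variance is $O(1/T)$ by (A3). Markov's inequality gives

$$P(\max_iE_i>\eta)\le Cp/(T\eta^2).$$

A centred Gaussian element $X$ of a Hilbert space satisfies $\mathbb E\exp\{\|X\|^2/(4\mathbb E\|X\|^2)\}\le\sqrt2$. So under (A4) the bound improves to $Cp\,e^{-cT\eta^2}$. In either case, $\max_iE_i\le\eta$ with probability tending to one.

On this event every label is correct, provided that

$$N_d(m)>2\eta\quad\text{whenever }\|m\|_{H^s}\le L\text{ and }\operatorname{dist}(m,\mathcal P_d)\ge\rho.\tag{8}$$

(i) The set of trends in (8) is compact in $L^2$, and $N_d$ is continuous and positive on it. So (8) holds for small $\eta$.

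(ii) On that set, Theorem 2 gives $N_d(m)\ge c\rho^{(s+\gamma)/s}$, which implies (8).

(iii) Put $\epsilon=\sqrt{\log p/T}$. By the proof of Theorem 3(i), the frequencies $\lambda=\xi_a/h_1$ satisfy $\max_j|g(h_j\lambda)|\le C\lambda^{-\gamma}$ along an arithmetic progression of values of $a$.

Choose such a $\lambda\asymp\rho^{-1/s}$ for which $m_1=2\rho\cos\lambda x$ has $H^s$ norm at most $L$. For large $T$, its distance from $\mathcal P_1$ is at least $\rho$. Moreover

$$N_1(m_1)\le C\rho^{(s+\gamma)/s}\le\delta\epsilon,$$

where $\delta$ can be made arbitrarily small through the constant in $\rho$. Since $E_1=O_P(T^{-1/2})$, series $1$ has $\hat N_1\le2\delta\epsilon$ with probability tending to one.

Give all other series one fixed nonconstant affine trend of norm at most $L$. Fix $u\in C_c^\infty(h_1,1-h_1)$ with integral zero and $L^2$ norm one. For each of these series,

$$\hat N_1\ge\Big|\int u\,\hat\beta_{h_1}\Big|=\Big|\frac1T\sum_tw(t/T)Y_t\Big|,$$

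where $w$ is the smooth nonzero function, supported in $(0,1)$, with $\hat w=G_1\hat u$. By (A4), the last sum is Gaussian with variance at least $c/T$. For small $\delta$ and large $p$, its modulus exceeds $2\delta\epsilon$ with probability at least $p^{-1/4}$. By independence, at least $\sqrt p$ of these events occur with probability tending to one. ∎
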